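# On the Number of Integer Variables for Parameterized Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The STEINER TREE problem asks for the cheapest way to connect $k$ terminals in an $n$-vertex graph with non-negative edge weights. It can be solved by one linear program (LP) of size $3^k n^{O(1)}$, as shown by Feldmann and Rai, or by roughly $k^k$ LPs of polynomial size, as shown by Siebert, Ahmed and Nemhauser. This raises the question of whether $2^{O(k)}$ polynomial-size LPs suffice, or one polynomial-size mixed-integer program with $O(k)$ integer variables.

We show that neither does, and determine the trade-off between size and integrality for exact formulations whose constraints do not depend on the weights. For every $1\le s\le k$ there is a formulation of size $2^s n^{O(1)}$ with $k\log_2(k/s)+O(k)$ binary variables. Conversely, on certain graphs of size quasi-polynomial in $k$, every formulation of size $2^s n^{O(1)}$ needs $k\log_2(k/s)-O(k\log\log k)$ integer variables, even if they range over all of $\mathbb Z$. In particular, for polynomial size the optimal number of integer variables is $(1\pm o(1))k\log_2 k$. We also show that $k^{(1-o(1))k}$ polynomial-size LPs are necessary. The lower bounds are unconditional, and for polynomial size they extend to mixed-integer semidefinite programs.

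## 1 Introduction

Extended formulations measure how succinctly a combinatorial problem can be written as a linear program (LP). For many problems, including the travelling salesman and matching problems, the size must be super-polynomial [10, 24]. The usual remedy is to require some variables to be integers. Polynomial size is then easy to achieve, and the question becomes how many integer variables are needed [3, 13].

We answer this question for STEINER TREE, parameterized by the number of terminals. Let $G=(V,E)$ be a connected graph on $n$ vertices, and let $T\subseteq V$ be a set of $k$ terminals. A *Steiner tree* is a subtree of $G$ that contains $T$ and has only terminals as leaves. Since edge weights are non-negative, the relevant polyhedron is the dominant

$$D(G,T)=\operatorname{conv}\{\text{characteristic vectors of Steiner trees}\}+\mathbb R^E_{\ge0}.$$

Two kinds of parameterized formulation are known. Siebert, Ahmed and Nemhauser [26] use one polynomial-size LP for each of the $O((2k/e)^k)$ ways in which a tree can branch towards the terminals. Feldmann and Rai [9] turn the Dreyfus–Wagner algorithm [7] into a single LP of size $O(3^k|E|)$. The second approach has a much better dependence on $k$, while the first consists of small, independent programs. One would like to have both advantages.

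To make this precise, define a *mixed-integer program* (MIP) with $p$ integer variables to be a polyhedron $Q\subseteq\mathbb R^E\times\mathbb R^{p'}\times\mathbb R^p$. Its *solutions* are the vectors $x$ for which some $(x,y,z)\in Q$ has $z\in\mathbb Z^p$. Its *size* is the number of inequalities describing $Q$. Equations and continuous variables are free, and coefficients may be arbitrary reals.

A MIP is *sound* if all its solutions lie in $D(G,T)$. A family of sound MIPs *formulates* $(G,T)$ if every Steiner tree is a solution of some member. Minimizing over the family then gives the optimum value for every non-negative weight function. The programs may depend on $G$ and $T$ in any way, but not on the weights. Throughout, $\log$ is the binary logarithm.

Our main result is the following lower bound.

▶ **Theorem 1.** *There is a constant $C$ such that for every sufficiently large $k$ there is an instance $(G,T)$, with $k$ terminals and $2^{O(\log^{11}k)}$ vertices, that has the following property. If $s\ge1$ and $(G,T)$ is formulated by $N$ MIPs, each of size at most $2^s$ and with at most $p$ integer variables, then*
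$$p+\log N\ \ge\ k\log(k/s)-Ck\log\log k .$$

The leading term is attained by a single program that uses only binary variables.

▶ **Theorem 2.** *For every $1\le s\le k$, every instance with $n$ vertices and $k$ terminals is formulated by one MIP of size $2^s n^{O(1)}$ with at most $k\log(k/s)+4k$ integer variables, all of them binary.*

On the graphs of Theorem 1, a factor $n^{O(1)}$ in the size adds only $O(\log^{11}k)$ to $s$. Moreover, fixing the binary variables in Theorem 2 gives a family of LPs. Hence we obtain the following.

▶ **Corollary 3.** *Fix $0\le\delta<1$. In the worst case over instances with $k$ terminals, a formulation by one MIP of size $2^{k^\delta}n^{O(1)}$ needs $(1-\delta\pm o(1))k\log k$ integer variables, and a formulation by LPs of this size needs $k^{(1-\delta\pm o(1))k}$ of them. These numbers also suffice.*

Thus the number of LPs used by Siebert et al. is optimal up to a factor $k^{o(k)}$, and the gain of Feldmann and Rai requires large programs. Unbounded integer variables save at most a lower-order term over binary ones.

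Earlier lower bounds on the number of integer variables are derived from lower bounds for LPs. Binary variables can be eliminated at a cost of $2^p$ in size [1], and general ones, approximately, at a cost of about $p^{O(p)}$ [3]. Because of the LP of [9], such an elimination cannot prove more than $p=\Omega(k)$ for STEINER TREE. Theorem 1 shows that $2^p$ must be super-polynomially larger than the size of the best LP.

The theorem concerns exact formulations, and it says nothing once $s$ is within a polylogarithmic factor of $k$. We leave open whether it holds on graphs of size polynomial in $k$.

### 1.1 Our techniques

For Theorem 2, proved in Section 2, the binary variables give the approximate position of each terminal in a depth-first traversal of the tree. This leaves few relevant terminal subsets, and we restrict the labelled flows of [9] to them.

For Theorem 1 we use a graph whose smallest Steiner trees correspond to assignments of items to bins. Suppose first that the integer variables are binary. Fixing them yields a small LP that contains many assignments. A large family of assignments *shatters* many items: each of these items has two bins, and all combinations of choices occur. Viewing the items as edges between bins, we find a large minor, and with it a hard stable set polytope inside the LP.

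Unbounded variables cannot be fixed in this way. Instead we use *centred* sets of assignments, which have an integral average in the $z$-coordinates. On the affine hull of such a set, integrality can be dropped without violating any valid inequality that is tight on the set. A parity argument splits every family into $2^p$ centred sets, but gives no control over their structure.

To gain control, in Section 3 we give the items random labels and keep only the assignments in which the labels in every bin sum to zero. Combining centred sets for different labellings costs $p\log(p+1)$ bits of information. The key point is that this cost is charged to the labels, while the assignments pay only $p$ bits. In Section 4 we prove a shattering lemma that also prescribes the label sum of each bin. In Section 5 these sums act as a switch, which turns the hard polytope off on the centred set and on for the shattering assignments.

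### 1.2 Related results

Hildebrand, Weismantel and Zenklusen [13] proved that compact formulations of matchings need $\Omega(\sqrt{n/\log n})$ integer variables. Cevallos, Weltge and Zenklusen [3] obtained $\Omega(n/\log n)$ for matchings, cuts and tours, and gave a formulation of tours with $O(n\log n)$ integer variables. Schade, Sinha and Weltge [25] obtained nearly linear bounds for stable set and knapsack. Recent lower bounds for connectivity problems in other models include [14, 22].

Several of our tools have well-known origins. The parity argument underlies Doignon's theorem [6] and the midpoint lemma of [17], and residues modulo a number linear in the dimension appear in [4]. Our notion of shattering is Natarajan's [19], and counting shattered structures goes back to Pajor [20]. Shattering has been used to find hard subproblems in large sets of allocations in mechanism design [5, 21]. The conditioning in Section 4 is modelled on direct-sum arguments for set disjointness [2], and the rescaling in Lemma 8 is a variant of Forster's [11].

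## 2 The mixed-integer program

In this section we prove Theorem 2. Fix a root $r\in T$. Call the elements of $[k]$ *slots*, and split them into $g\le5k/s$ consecutive *groups* of at most $\lceil s/4\rceil$ slots each. A non-empty set $A\subseteq[k]$ is *admissible* if it contains every group that lies strictly between the first and last groups it meets. There are at most $g^2 4^{\lceil s/4\rceil}$ admissible sets.

Each terminal has $\lceil\log g\rceil\le\log(k/s)+4$ binary variables, which encode a number. Sorting the terminals by these numbers, with ties broken in a fixed order, gives a bijection $\tau\colon[k]\to T$. Its permutation matrix is computed by a Boolean circuit of size $k^{O(1)}$.

We simulate this circuit in the standard way (cf. [27]). A NOT gate becomes $y=1-y'$, and an AND gate becomes $0\le y\le y'$, $y\le y''$ and $y\ge y'+y''-1$. Binary inputs force every gate variable to its correct value. We thus obtain continuous variables $\Pi_{A,v}$ that equal $1$ if $A=\{j\}$ and $v=\tau(j)$ for some $j$, and $0$ otherwise.

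The rest of the program is a flow formulation in the style of [9, 18]. The restriction to near-intervals follows the interval recursion of [8]. For every admissible $A$ and each direction of an edge $uv$ there is a variable $\varphi^A_{uv}\ge0$. For every vertex $v$ and every pair of disjoint admissible sets $A,A'$ with admissible union there is a variable $\mu_v^{\{A,A'\}}\ge0$. For all $v$ and admissible $A$ we require

$$\sum_{u}\varphi^A_{uv}+\sum_{\{A',A''\}:\,A'\cup A''=A}\mu_v^{\{A',A''\}}+\Pi_{A,v}
=\sum_u\varphi^A_{vu}+\sum_{A'}\mu_v^{\{A,A'\}}+\mathbf 1[v=r,\ A=[k]].\tag{1}$$

Finally, $x_{uv}=\sum_A(\varphi^A_{uv}+\varphi^A_{vu})$. The size is $16^{\lceil s/4\rceil}n^{O(1)}=2^sn^{O(1)}$, so Theorem 2 follows from the next two lemmas.

▶ **Lemma 4.** *Every Steiner tree is a solution of the program.*

**Proof.** Root the tree at $r$ and list the terminals in depth-first preorder. Give the $j$-th terminal the number of the group containing slot $j$. Then every non-empty interval of the list occupies an admissible set of slots.

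For each vertex $v\ne r$ of the tree with parent $u$, set $\varphi^A_{vu}=1$, where $A$ is the set of slots of the terminals in the subtree of $v$. At each vertex, merge its own slot (if it is a terminal) and the sets of its children one at a time, in depth-first order, setting the corresponding $\mu$-variables to $1$. All sets that occur come from intervals of the list. With all other flow variables zero, (1) holds and $x$ is the characteristic vector of the tree. ◀

▶ **Lemma 5.** *The program is sound.*

**Proof.** Fix a feasible point with binary $z$, and weights $w\ge0$. Let $c(v,A)$ be the least weight of a tree containing $v$ and $\tau(A)$. Then
$$c(v,A)\le c(u,A)+w(uv),\qquad c(v,A\cup A')\le c(v,A)+c(v,A'),\qquad c(\tau(j),\{j\})=0.$$
Multiplying (1) by $c(v,A)$ and summing gives
$$c(r,[k])=\sum\varphi^A_{uv}\big(c(v,A)-c(u,A)\big)+\sum\mu_v^{\{A,A'\}}\big(c(v,A\cup A')-c(v,A)-c(v,A')\big)\le w^\top x .$$
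The left-hand side is the minimum weight of a Steiner tree. Since $w\ge0$ was arbitrary, $x\in D(G,T)$. ◀

## 3 Removing integrality via random labellings

From now on $k$ is sufficiently large, and all constants hidden in $O(\cdot)$ are absolute. Put
$$L=\lceil\log k\rceil,\qquad q=2^L,\qquad d=L^{10},\qquad t=\Big\lfloor\frac{k-1}{d+1}\Big\rfloor,\qquad\kappa=td .$$

The terminals of our instance are a root $r$, a set $[t]$ of *bins*, a separate set $[\kappa]$ of *items*, and $k-1-t-\kappa\le d$ further terminals adjacent only to $r$. For every bin $i$ and every set $S$ of $d$ items there is a non-terminal $(i,S)$, adjacent to $r$, to $i$ and to the items of $S$. The graph has $2^{O(L^{11})}$ vertices. We write $x_{i,S}$ for the coordinate of the edge between $r$ and $(i,S)$.

An *assignment* is a map $f\colon[\kappa]\to[t]$ that sends exactly $d$ items to each bin. The set $\Omega$ of assignments has size $\kappa!/(d!)^t\ge(t/e)^\kappa$. For $f\in\Omega$, the terminals and the vertices $(i,f^{-1}(i))$ induce a Steiner tree with $k+t-1$ edges. Let $x^f$ be its characteristic vector.

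Every Steiner tree contains a non-terminal next to each bin, so it has at least $k+t-1$ edges. In case of equality, its $t$ sets cover the items and hence partition them. Therefore
$$D(G,T)\cap\{x(E)=k+t-1\}=\operatorname{conv}\{x^f:f\in\Omega\}.\tag{2}$$

Fix a sound program $Q$ with $p$ integer variables. We only use that $Q$ is a convex set. Let $\Omega_Q$ be the set of assignments $f$ for which $x^f$ is a solution. For each $f\in\Omega_Q$ fix a point $\hat x^f=(x^f,y^f,z^f)\in Q$ with $z^f\in\mathbb Z^p$.

For $\mathcal T\subseteq\Omega_Q$, let $\operatorname{aff}(\mathcal T)$ be the affine hull of $\{z^f:f\in\mathcal T\}$. We call $\mathcal T$ *centred* at $\zeta\in\mathbb Z^p$ if $\zeta$ is a convex combination of the points $z^f$, $f\in\mathcal T$, with all coefficients positive.

▶ **Lemma 6.** *Let $\mathcal T$ be centred. Let $g$ be a linear function with $g(x^f)\ge0$ for all $f\in\Omega$, and with equality for all $f\in\mathcal T$. Then $g(x)\ge0$ for every $(x,y,z)\in Q$ with $x(E)=k+t-1$ and $z\in\operatorname{aff}(\mathcal T)$, whether or not $z$ is integral.*

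**Proof.** Write the centre as $\zeta=\sum_{f\in\mathcal T}\mu_fz^f$ with positive convex coefficients, and write $z=\sum_{f\in\mathcal T}\nu_fz^f$ with $\sum\nu_f=1$. For small $\varepsilon>0$, the point
$$\varepsilon(x,y,z)+\sum_{f\in\mathcal T}(\mu_f-\varepsilon\nu_f)\hat x^f$$
is a convex combination of points of $Q$, and its $z$-part is $\zeta$. By soundness its $x$-part lies in the polytope (2), on which $g\ge0$. The value of $g$ at this point is $\varepsilon g(x)$. ◀

▶ **Lemma 7.** *(a) Every subset of $\Omega_Q$ can be partitioned into at most $2^p$ centred sets.*

*(b) A non-empty union of sets whose centres are congruent modulo $p+1$ contains a centred set with the same affine hull as the union.*

**Proof.** For (a), start with singletons. While two parts have centres congruent modulo $2$, merge them. The merged part is centred at the midpoint.

For (b), choose $p+1$ of the sets, allowing repetitions, whose union already has the full affine hull. Their union is centred at the average of their centres, which is integral. ◀

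We also need a fact about real vector spaces.

▶ **Lemma 8.** *Let $U_0,\dots,U_N$ be identically distributed random subspaces of $\mathbb R^D$ with finite support, and let $U_1,\dots,U_N$ be pairwise independent. For every $\eta>0$,*
$$\Pr[U_0\not\subseteq U_1+\dots+U_N]\le2\eta D+\frac4{\eta^2N}.$$

**Proof.** From each subspace $U$ in the support choose a vector that lies in no sum of support subspaces failing to contain $U$. This is possible because $U$ is not a finite union of proper subspaces. We obtain random vectors $u_0,\dots,u_N$, each distributed as a vector $u$. It suffices to bound the probability that $u_0\notin\operatorname{span}(u_1,\dots,u_N)$.

Choose $\delta>0$ so that $\sqrt{2\delta/\eta}$ is less than every non-zero distance from a support vector to a span of support vectors. The function
$$\eta\ln\det M-\mathbb E\ln(1+u^\top Mu)-\delta\operatorname{tr}M$$
tends to $-\infty$ when an eigenvalue of $M$ tends to $0$ or $\infty$. It therefore has a maximizer $M$ among the positive definite matrices. Put $v=M^{1/2}u/\sqrt{1+u^\top Mu}$, and define $v_i$ from $u_i$ in the same way. Then $\|v\|\le1$, and the vanishing of the gradient gives
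$$\mathbb E[vv^\top]+\delta M=\eta I .$$

Taking traces gives $\mathbb E\|v\|^2\le\eta D$. Hence $\Pr[u_0^\top Mu_0>1]=\Pr[\|v_0\|^2>1/2]\le2\eta D$.

Let $X=\frac1N\sum_{i\ge1}v_iv_i^\top$. Pairwise independence gives $\mathbb E\|X-\mathbb E[vv^\top]\|_F^2\le1/N$. So $X+\delta M\succeq\frac\eta2I$, except with probability $4/(\eta^2N)$.

Suppose that neither exceptional event occurs, and let $y$ be a unit vector orthogonal to $u_1,\dots,u_N$. Testing the last inequality on $M^{-1/2}y$ gives $y^\top M^{-1}y\le2\delta/\eta$. By Cauchy–Schwarz,
$$(y^\top u_0)^2\le(y^\top M^{-1}y)(u_0^\top Mu_0)\le2\delta/\eta.$$
By the choice of $\delta$, the vector $u_0$ lies in the span. ◀

A *labelling* is a vector $a\in\mathbb Z_q^\kappa$. The *load* of an assignment $f$ under $a$ is $\sum_va_ve_{f(v)}\in\mathbb Z_q^t$, where $e_i$ denotes the $i$-th unit vector. We call $f$ *balanced* for $a$ if its load is zero. We write $\mathbf H$ for Shannon entropy in bits.

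The main lemma of this section gives many assignments and many labellings for which Lemma 6 can be used.

▶ **Lemma 9.** *Let $\ell\ge1$ and suppose $|\Omega_Q|\ge2^p(16\ell)^\kappa$. Then there is a random pair $(f,a)$, with $f\in\Omega_Q$ always balanced for $a$, such that*
$$\mathbf H(f\mid a)>\kappa(\log\ell+2)\qquad\text{and}\qquad\mathbf H(a\mid f)\ge\kappa(L-L^{-5}).\tag{3}$$
*Moreover, let $\mathcal F$ and $\mathcal A$ be the supports of $f$ and $a$. For every $a\in\mathcal A$ there is a centred set $\mathcal T$ of assignments balanced for $a$ such that $z^{f'}\in\operatorname{aff}(\mathcal T)$ for all $f'\in\mathcal F$.*

**Proof.** The hypothesis implies $p\le\log|\Omega|\le kL$. For every subset of $\Omega_Q$, fix a partition as in Lemma 7(a), together with a centre for each part. Let $m=L^9$ and $j=\lfloor m/2\rfloor$.

Choose $f\in\Omega_Q$ uniformly. Then choose $a^1,\dots,a^m$ independently and uniformly among the $q^{\kappa-t}$ labellings for which $f$ is balanced. Let $\rho$ be the matrix with these rows, and let $\Omega_\rho$ consist of the members of $\Omega_Q$ that are balanced for every row. Let $\mathcal P$ be the part of $\Omega_\rho$ containing $f$, and let $\pi$ be its centre modulo $p+1$. Put $a=a^{j+1}$.

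For a labelling $a'$, let $\mathcal U(a',\pi)$ be the union of all sets that are centred at a point congruent to $\pi$ and consist of assignments balanced for $a'$. Let $U(a',\pi)\subseteq\mathbb R^{p+1}$ be the space of affine functions on $\mathbb R^p$ that vanish at $z^{f'}$ for all $f'\in\mathcal U(a',\pi)$.

If $a'$ is an integer combination of the rows of $\rho$, then $f\in\mathcal P\subseteq\mathcal U(a',\pi)$. Consequently every function in
$$W=\sum_{\emptyset\ne I\subseteq[j]}U\Big(\sum_{i\in I}a^i,\ \pi\Big)$$
vanishes at $z^f$. Let $\mathcal E$ be the event that $U(a,\pi)\subseteq W$.

*The event $\mathcal E$ is likely.* Let $M$ be a uniformly random invertible $m\times m$ matrix over $\mathbb Z_q$. Replacing $\rho$ by $M\rho$ preserves the distribution of $(f,\rho)$ and changes neither $\Omega_\rho$ nor $\pi$. So we may fix $f$ and $\rho$ and use only the randomness of $M$.

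The first $j+1$ rows of $M$ are distributed as independent uniform rows, conditioned on linear independence modulo $2$. Removing this condition changes probabilities by at most $2^{j+1-m}$. Without it, the first $j+1$ rows of $M\rho$ are independent and uniform in the group generated by the rows of $\rho$. The $2^j-1$ non-empty subset sums of the first $j$ rows are then uniform in this group and pairwise independent. Lemma 8 with $\eta=k^{-2}$ gives $\Pr[\neg\mathcal E]=O(L/k)$.

*Entropy bounds.* Let $\omega=(\pi,a^1,\dots,a^j,\mathbf 1_{\mathcal E})$. The pair $(a,\omega)$ is determined by $(\rho,\mathcal P)$, and given $\rho$ there are at most $2^p$ choices for $\mathcal P$. Also $\mathbf H(\rho)-\mathbf H(\rho\mid f)\le mtL=\kappa$. Hence
$$\mathbf H(f\mid a,\omega)\ge\mathbf H(f\mid\rho)-p\ge\log|\Omega_Q|-\kappa-p\ge\kappa(\log\ell+3).\tag{4}$$

Next, $\mathbf H(\pi)\le p\log(p+1)$, so
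$$\mathbf H(a^{j+1},\dots,a^m\mid f,\pi,a^1,\dots,a^j)\ge(m-j)(\kappa-t)L-p\log(p+1).$$
Permuting the last $m-j$ rows preserves the joint distribution. By subadditivity, and paying one bit for $\mathbf 1_{\mathcal E}$, we get
$$\kappa L-\mathbf H(a\mid f,\omega)\le tL+\frac{2p\log(p+1)}m+1=O(\kappa L^{-7}).\tag{5}$$

*Fixing $\omega$.* Consider the distribution of $(f,a)$ conditioned on a random value of $\omega$. The entropy of $f$ never exceeds $\kappa L$. So by (4), the first inequality of (3) holds with probability at least $1/L$. By (5) and Markov's inequality, the second fails with probability $O(L^{-2})$. Hence there is a value of $\omega$ for which both hold and $\mathcal E$ occurs. We condition on this value, which fixes $\pi$ and $W$.

For $a\in\mathcal A$, the set $\mathcal U(a,\pi)$ is non-empty and $U(a,\pi)\subseteq W$. For $f'\in\mathcal F$, all functions in $W$ vanish at $z^{f'}$. Thus $z^{f'}\in\operatorname{aff}(\mathcal U(a,\pi))$, and Lemma 7(b) supplies $\mathcal T$. ◀

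## 4 Shattering with prescribed loads

We now extract a combinatorial structure from (3). The shattered items will form a subgraph of the following graph, which is constructed in Appendix A.

▶ **Lemma 10.** *Let $h\ge1$ be an integer and let $\ell=30000\,hL^{34}$. There is a simple graph $R$ on $[t]$ such that:*

*(a) every set of at least $\ell$ vertices contains a vertex with at least $4d$ neighbours in the set;*

*(b) every subgraph of $R$ with maximum degree at most $d$ and more than $(L+1)t$ edges has a component that contains, as a minor, every graph $J$ with $|V(J)|+2|E(J)|\le h$.*

Fix $h$, $\ell$ and $R$. An *item graph* is a subgraph $H$ of $R$ whose edges are named by distinct items. An *orientation* of $H$ sends each of these items to one of the two ends of its edge. If every orientation extends to an assignment, then $H$ has maximum degree at most $d$, because a bin holds only $d$ items.

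▶ **Lemma 11.** *Let $(f,a)$ be a random pair, with $f$ always balanced for $a$, that satisfies (3). Let $\mathcal F$ and $\mathcal A$ be the supports of $f$ and $a$. Then there are a labelling $a^*\in\mathcal A$ and an item graph $H$ with more than $(L+1)t$ edges that have the following property. For every orientation of $H$ and every $b$ in the group generated by $\{e_i-e_{i'}:ii'\in E(H)\}$, some member of $\mathcal F$ extends the orientation and has load $b$ under $a^*$.*

**Proof.** We build $H$, together with a group of attainable loads, by processing the items from last to first.

*States.* A *state* of level $j\in\{0,\dots,\kappa\}$ is a triple $A=(\phi,\alpha,c)$. Here $\phi$ assigns bins to the items $1,\dots,j$, the vector $\alpha$ labels the items $j+1,\dots,\kappa$, and $c\in\mathbb Z_q^t$. For an assignment $f'$ extending $\phi$, put
$$b_A(f')=c+\sum_{v>j}\alpha_ve_{f'(v)}.$$
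If $j\ge1$ and $\lambda\in\mathbb Z_q$, we define a state $A[\lambda]$ of level $j-1$. It restricts $\phi$ to the first $j-1$ items, gives item $j$ the label $\lambda$, and replaces $c$ by $c-\lambda e_{\phi(j)}$. Then $b_{A[\lambda]}(f')=b_A(f')$ for all $f'$ extending $\phi$.

*Certificates.* A *certificate* is a set of records, each using a different item. An *edge record* $(v,i,i')$ gives an edge $ii'$ named $v$. A *load record* $(v,i,i',2^u)$, with $0\le u<L$, gives the vector $2^u(e_{i'}-e_i)$. Let $H$ be the graph formed by the edge records, and let $\Lambda\le\mathbb Z_q^t$ be the group generated by the load records. We require that:

- $H$ is an item graph;
- $e_i-e_{i'}\in\Lambda$ for every edge $ii'$ of $H$;
- $\log|\Lambda|$ equals the number of load records, which is therefore at most $tL$.

A certificate *holds* at a state $A=(\phi,\alpha,c)$ of level $j$ if two conditions are met. First, it uses only items greater than $j$. Second, for every orientation of $H$ and every $b\in\Lambda$, some $f'\in\mathcal F$ extends both $\phi$ and the orientation and has $b_A(f')=b$.

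Let $\mathcal C(A)$ be the set of certificates that hold at $A$. Clearly $\mathcal C(A)\subseteq\mathcal C(A[\lambda])$.

*Extending a certificate.* Let $\Delta=\{0,1,2,4,\dots,2^{L-1}\}$, so that $|\Delta|=L+1$. Let $A=(\phi,\alpha,c)$ and $A'=(\phi',\alpha,c')$ be states of level $j$ with $A[\lambda]=A'[\lambda]$. Write $i=\phi(j)$ and $i'=\phi'(j)$. Suppose that a certificate holds at both states, and that $ii'$ is an edge of $R$ but not of the certificate's graph. We claim that adding one record with item $j$ gives a certificate that holds at $A[\lambda+\delta]$ for some $\delta\in\Delta$.

Since $c-\lambda e_i=c'-\lambda e_{i'}$, every $f'$ extending $\phi'$ satisfies
$$b_{A[\lambda+\delta]}(f')=b_{A'}(f')+\delta(e_{i'}-e_i).\tag{6}$$
Let $u\ge0$ be least such that $2^u(e_{i'}-e_i)\in\Lambda$. Then $u\le L$.

If $u=0$, take $\delta=0$ and add the edge record $(j,i,i')$. The two orientations of the new edge are supplied by $A$ and $A'$.

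If $u>0$, take $\delta=2^{u-1}$ and add the load record $(j,i,i',\delta)$. The new group is the disjoint union of $\Lambda$ and $\Lambda+\delta(e_{i'}-e_i)$. The first coset is supplied by $A$, and by (6) the second is supplied by $A'$. This proves the claim.

*Calm pairs.* Put $\theta=1/(4L+4)$. Call $(A,\lambda)$ *quiet* if $\mathcal C(A)\ne\emptyset$ and $|\mathcal C(A[\lambda])|\le(1+\theta)|\mathcal C(A)|$. Call it *calm* if $(A,\lambda+\delta)$ is quiet for all $\delta\in\Delta$. We show:

$$\text{for every state }B\text{, fewer than }\ell\text{ calm pairs }(A,\lambda)\text{ have }A[\lambda]=B.\tag{7}$$

The state $B$ determines $\lambda$, and $A$ is then determined by the bin it gives to item $j$. Suppose there are at least $\ell$ such pairs. By Lemma 10(a), one of them, say $(A,\lambda)$ with bin $i$, has $4d$ others whose bins are neighbours of $i$ in $R$.

The graph of each certificate in $\mathcal C(A)$ has at most $d$ edges at $i$. So for one of these $4d$ pairs, say $(A',\lambda)$ with bin $i'$, at most a quarter of $\mathcal C(A)$ uses the edge $ii'$. Both pairs are quiet, so
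$$|\mathcal C(A)\setminus\mathcal C(A')|\le|\mathcal C(B)|-|\mathcal C(A')|\le\frac{\theta}{1+\theta}|\mathcal C(B)|\le\theta|\mathcal C(A)|.$$

The claim therefore applies to at least half of $\mathcal C(A)$. The extended certificates are distinct, and they lie outside $\mathcal C(A)$ because they use item $j$. For some $\delta\in\Delta$, at least $|\mathcal C(A)|/(2L+2)=2\theta|\mathcal C(A)|$ of them hold at $A[\lambda+\delta]$. This contradicts calmness and proves (7).

*The random pair.* Define the random states
$$\Gamma_j=\Big(f|_{[j]},\ (a_v)_{v>j},\ \sum_{v\le j}a_ve_{f(v)}\Big).$$
Then $\Gamma_{j-1}=\Gamma_j[a_j]$. Since $f$ is balanced for $a$, the empty certificate holds at every $\Gamma_j$. At $\Gamma_0$, the function $b_{\Gamma_0}$ is the load under $a$. It thus suffices to show that for some outcome, a certificate with more than $(L+1)t$ edges holds at $\Gamma_0$.

Suppose not. There are fewer than $k^4$ possible records, and each certificate at $\Gamma_0$ has at most $(2L+1)t$ of them. Hence $\log|\mathcal C(\Gamma_0)|\le12L^2t$. The sets $\mathcal C(\Gamma_j)$ grow as $j$ decreases, and $\log(1+\theta)\ge\theta$. So in every outcome at most $12L^2t/\theta=O(\kappa L^{-7})$ of the pairs $(\Gamma_j,a_j)$ fail to be quiet.

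Because $f$ is balanced, $\Gamma_j$ is a function of $f$ and $(a_v)_{v>j}$. The chain rule and (3) give
$$\sum_j\big(L-\mathbf H(a_j\mid\Gamma_j)\big)\le\kappa L-\mathbf H(a\mid f)\le\kappa L^{-5}.$$
Let $\varepsilon_j$ be the total variation distance between $(\Gamma_j,a_j)$ and $(\Gamma_j,\lambda)$, where $\lambda$ is uniform and independent of $\Gamma_j$. Pinsker's inequality and Cauchy–Schwarz give $\sum_j\varepsilon_j\le\kappa L^{-5/2}$.

For fixed $\delta$, the distributions of $(\Gamma_j,a_j+\delta)$ and $(\Gamma_j,a_j)$ are within distance $2\varepsilon_j$. Let $\beta_j$ be the probability that $(\Gamma_j,a_j)$ is not calm. A union bound over $\Delta$ yields
$$\sum_j\beta_j\le(L+1)\big(O(\kappa L^{-7})+2\kappa L^{-5/2}\big)\le\kappa/L .$$

By (7), if $(\Gamma_j,a_j)$ is calm, then $f(j)$ lies in a set of fewer than $\ell$ bins determined by $\Gamma_{j-1}$. Hence $\mathbf H(f(j)\mid\Gamma_{j-1})\le1+\log\ell+\beta_jL$. Finally, $\Gamma_{j-1}$ is a function of $a$ and $f|_{[j-1]}$, so
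$$\mathbf H(f\mid a)\le\sum_j\mathbf H(f(j)\mid\Gamma_{j-1})\le\kappa(\log\ell+2).$$
This contradicts (3). ◀

## 5 The number of integer variables

We combine the last two sections to find a stable set polytope inside $Q$. Let $\operatorname{STAB}(J)$ denote the convex hull of the characteristic vectors of the stable sets of a graph $J$.

▶ **Lemma 12.** *Let $J$ be a graph with at least two vertices. Put $h=|V(J)|+2|E(J)|$ and $\ell=30000\,hL^{34}$. If $|\Omega_Q|\ge2^p(16\ell)^\kappa$, then there are an affine subspace $\mathcal N$ and a linear map $\xi$ such that*
$$\operatorname{STAB}(J)=\{\xi'\in\mathbb R^{V(J)}:0\le\xi'\le\xi(x)\text{ for some }(x,y,z)\in Q\cap\mathcal N\}.$$

**Proof.** Lemmas 9 and 11 give a family $\mathcal F$, a labelling $a=a^*$, an item graph $H$, and a centred set $\mathcal T$ of assignments balanced for $a$. In particular $\sum_va_v=0$.

By Lemma 10(b), a component of $H$ contains $J$ as a minor. So it contains disjoint trees $K_u$ for $u\in V(J)$, and a *connecting edge* between $K_u$ and $K_{u'}$ for each $uu'\in E(J)$. Root each $K_u$ at a bin $r_u$, and let $B$ be the set of bins in these trees.

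For $i\in B$, let $\operatorname{down}(i)$ consist of the items on the edges from $i$ to its children and on the connecting edges at $i$. If $i$ is not a root, let $\operatorname{up}(i)$ be the item on the edge to its parent.

Fix $i^*\in B$ and put $b=\sum_{i\in B}(e_i-e_{i^*})$. Since $B$ lies in one component of $H$, the vector $b$ belongs to the group of Lemma 11. We have $b_i=1$ for $i\in B\setminus\{i^*\}$ and $b_{i^*}=1-|B|$, where $2\le|B|\le q$. Consequently,

$$\text{the only sets }X\subseteq B\text{ with }\textstyle\sum_{i\in X}b_i=0\text{ in }\mathbb Z_q\text{ are }\emptyset\text{ and }B.\tag{8}$$

Write $a(S)=\sum_{v\in S}a_v$, and classify the non-terminals $(i,S)$ as follows.

- $(i,S)$ is *idle* if $a(S)=0$.
- $(i,S)$ is *active* if $i\in B$ and $a(S)=b_i$, and in addition $i$ is a root, or $\operatorname{up}(i)\in S$, or $\operatorname{down}(i)\subseteq S$.
- Every other non-terminal is *forbidden*.

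Define the linear functions
$$\psi(x)=\sum_{(i,S)\text{ forbidden}}x_{i,S},\qquad\xi_0(x)=\sum_{(i^*,S)\text{ active}}x_{i^*,S},\qquad\xi_u(x)=\sum_{\substack{(r_u,S)\text{ active}\\S\supseteq\operatorname{down}(r_u)}}x_{r_u,S},$$
and let $\xi=(\xi_u)_{u\in V(J)}$. All of them vanish at $x^f$ for $f\in\mathcal T$. Let $\mathcal N$ be given by
$$x(E)=k+t-1,\qquad z\in\operatorname{aff}(\mathcal T),\qquad\psi(x)=0,\qquad\xi_0(x)=1.$$

First consider any $f\in\Omega$ with $\psi(x^f)=0$. The loads of the bins sum to $\sum_va_v=0$. So by (8), either no bin is active or all bins of $B$ are. In the first case, $\xi_0(x^f)=0$ and $\xi(x^f)=0$.

In the second case, $\xi_0(x^f)=1$. If $\xi_u(x^f)=1$, then $r_u$ holds all of $\operatorname{down}(r_u)$. Its children then lack their items $\operatorname{up}(i)$, so they hold their sets $\operatorname{down}(i)$, and so on down the tree. Thus $K_u$ holds the items of all its connecting edges. No item lies in two bins, so $\xi(x^f)$ is the characteristic vector of a stable set.

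Now let $\gamma^\top\xi'\le\gamma_0$ be valid for $\operatorname{STAB}(J)$. For large enough $M$, the function $g=\gamma_0\xi_0-\gamma^\top\xi+M\psi$ is non-negative at $x^f$ for every $f\in\Omega$, and zero for $f\in\mathcal T$. Lemma 6 gives $\gamma^\top\xi(x)\le\gamma_0$ on $Q\cap\mathcal N$. So $\xi$ maps $Q\cap\mathcal N$ into $\operatorname{STAB}(J)$. This proves one inclusion, because $\operatorname{STAB}(J)$ is down-closed in the non-negative orthant.

Conversely, let $I$ be a stable set, and orient $H$ as follows. For $u\in I$, send each edge of $K_u$ to its parent end, and each connecting edge at $K_u$ to its end in $K_u$. For $u\notin I$, send each edge of $K_u$ to its child end. Orient the remaining edges arbitrarily.

By Lemma 11, some $f\in\mathcal F$ extends this orientation and has load $b$. Its bins in $B$ are active and its other bins are idle. Also $z^f\in\operatorname{aff}(\mathcal T)$ by Lemma 9. Hence $\hat x^f\in Q\cap\mathcal N$, and $\xi_u(x^f)=1$ for all $u\in I$. Convexity gives the other inclusion. ◀

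It remains to choose $J$. We use the following result of Göös, Jain and Watson.

▶ **Theorem 13** ([12])**.** *There are $\nu$-vertex graphs $J$ of bounded degree such that every extended formulation of $\operatorname{STAB}(J)$ has $2^{\Omega(\nu/\log\nu)}$ inequalities.*

**Proof of Theorem 1.** The statement is trivial for $s>k$. For $s\le k$, Theorem 13 gives a graph $J$ with $h=O(sL)$ whose stable set polytope needs more than $2^s+2|V(J)|$ inequalities. Then $\ell=O(sL^{35})$.

By Lemma 12, each of the $N$ programs has $|\Omega_Q|<2^p(16\ell)^\kappa$. The sets $\Omega_Q$ cover $\Omega$, so
$$p+\log N\ge\kappa\log\frac t{16e\ell}=\kappa\big(\log(k/s)-O(\log L)\big).$$
Since $k-\kappa=O(k/L^{10})$, the theorem follows. ◀

Lemma 12 used only the convexity of $Q$. It therefore also applies to *mixed-integer semidefinite programs*, in which $Q$ is given by equations and a linear matrix inequality, and the size is the order of the matrix.

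▶ **Corollary 14.** *On the instances of Theorem 1, every formulation by one mixed-integer semidefinite program of size $n^{O(1)}$ has at least $k\log k-O(k\log\log k)$ integer variables.*

**Proof.** Lee, Raghavendra and Steurer [16] showed that for some constant $\gamma>0$ there are $\nu$-vertex graphs whose stable set polytopes need semidefinite lifts of size at least $2^{\nu^\gamma}$. Since $\log n=O(L^{11})$, the preceding proof applies with such a graph and $h=L^{O(1)}$. ◀

## A Minors in locally sparse graphs

We prove Lemma 10. The method, which finds an expander in a locally sparse graph and grows a minor inside it, follows [15, 23]. We include the details because our parameters are not constant.

**Proof of Lemma 10.** Put $\nu=432\,d^2L^3h$ and $\alpha=17\nu L$. Include each edge in $R$ independently with probability $1/(4\nu)$. The expected number of non-empty sets $U$ with $|U|\le\nu$ that span at least $L|U|$ edges is at most
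$$\sum_{u=1}^{\nu}t^u\Big(\frac{eu}{8L\nu}\Big)^{Lu}\le\sum_{u\ge1}t^{u}4^{-Lu}\le\sum_{u\ge1}t^{-u}<\frac12 .$$
The expected number of stable sets of size $\alpha$ is at most $t^\alpha e^{-\alpha(\alpha-1)/(8\nu)}\le(te^{-2L})^\alpha<1/2$. Fix a graph $R$ with no set of either kind.

A set in which every vertex has fewer than $4d$ neighbours is $4d$-colourable. So it has fewer than $4d\alpha<\ell$ vertices, which proves (a).

For (b), let $H$ be the given subgraph, and let $e(U)$ count its edges inside $U$. Choose a minimal non-empty $U\subseteq[t]$ with
$$e(U)>|U|\Big(L+\frac{\log|U|}L\Big).$$
Such a set exists because $[t]$ qualifies, and $|U|>\nu$ by the choice of $R$. By minimality, every partition of $U$ into non-empty sets $A$ and $A'$ is crossed by more than
$$\frac1L\Big(|A|\log\frac{|U|}{|A|}+|A'|\log\frac{|U|}{|A'|}\Big)\ge\frac{\min(|A|,|A'|)}L$$
edges. So $H[U]$ is connected. Put $\beta=1/(6dL)$. Since degrees are at most $d$, every $A\subseteq U$ with $|A|\le3|U|/4$ has at least $2\beta|A|$ neighbours in $U\setminus A$.

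Let $\lambda=3L/\beta$. A *configuration* consists of a set $A\subseteq U$, a set $Y\subseteq V(J)$, and branch sets $X_u\subseteq U\setminus A$ that form a minor model of $J[Y]$. Writing $Z$ for the set of unused vertices of $U$, we require that:

- $|X_u|\le\lambda(\deg_Ju+1)$ for all $u\in Y$;
- $|A|\le3|U|/4$;
- $A$ has at most $\beta|A|$ neighbours in $Z$.

The empty configuration qualifies. In any configuration the branch sets have at most $\lambda h$ vertices in total. Expansion then gives $2\beta|A|\le\beta|A|+\lambda h$. Hence both $|A|$ and $\lambda h$ are at most $\lambda h/\beta=\nu/4<|U|/4$, and in particular $Z\ne\emptyset$.

Choose a configuration that maximizes $|A|$ and, subject to this, $|Y|$. Every branch set has a neighbour in $Z$, since otherwise it could be moved into $A$. Likewise, every non-empty $Z'\subseteq Z$ with $|Z'|\le|Z|/2$ has more than $\beta|Z'|$ neighbours in $Z\setminus Z'$, since otherwise it could be moved into $A$.

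Balls in $H[Z]$ therefore grow by a factor of at least $1+\beta\ge2^\beta$ per step until they contain more than half of $Z$. This takes at most $L/\beta$ steps. So any two vertices of $Z$ are joined by a path in $H[Z]$ with at most $\lambda$ vertices.

Suppose some $u\in V(J)$ is not in $Y$. Pick a vertex of $Z$, and join it by such paths to a neighbour of $X_{u'}$ for each $u'\in Y$ adjacent to $u$. The chosen vertex together with these paths is a valid branch set for $u$, contradicting the maximality of $|Y|$. Hence $Y=V(J)$, and $J$ is a minor of $H[U]$. ◀
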